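# PIECEWISE POLYNOMIAL DUALITY IN HOMOGENEOUS PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Eisenberg [6] gave a concave homogeneous program a dual free of primal variables, at the price of infinitely many constraints. We ask when those constraints can be written, as in linear programming, by formulas of the same kind as the objective. Our principal result concerns a positive concave homogeneous function which, together with its dual function, is pieced together from finitely many roots of polynomials. We show that the pieces must be separated by hyperplanes, and that each is a weighted geometric mean of determinants of Euclidean Jordan algebras, composed with a linear map. For a positive convex function the pieces are square roots of quadratic forms. Consequently, when both objectives of Eisenberg's pair have this property, the two programs are linear programs over symmetric cones.

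The pair in question\* is determined by an $m\times n$ matrix $A$ and two functions $\phi,\psi$. One maximizes $\phi$ on $X$ and minimizes $\psi$ on $Y$, where

$$(1)\qquad \begin{aligned}X&=\{x\in C\mid xAy\le\psi(y)\ \text{ for all } y\in R^n_+\},\\ Y&=\{y\in R^n_+\mid xAy\ge\phi(x)\ \text{ for all } x\in C\}.\end{aligned}$$

In [6] the cone $C$ is $R^m_+$. We allow any closed convex cone which has interior points and contains no line.

> \* Juxtaposition of vectors denotes their scalar product, and $C^*$ is the dual cone. A *form* is a homogeneous polynomial. For other functions, *homogeneous* means positively homogeneous of degree one unless another degree is named. We write $u\asymp v$ if $u/v$ stays between two positive constants.

**Assumption $A_1$.** The functions $\phi:C\to R$ and $\psi:R^n_+\to R$ are continuous and homogeneous. The first is concave and positive on the interior of $C$. The second is convex and positive except at the origin.

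Define the *dual functions*, for $t\in C^*$ and $s\in R^n$, by

$$\phi^\circ(t)=\inf\{tx\mid x\in C,\ \phi(x)\ge1\},\qquad \psi^\circ(s)=\max\{sy\mid y\ge0,\ \psi(y)\le1\}.$$

Then (1) becomes

$$(2)\qquad X=\{x\in C\mid\psi^\circ(xA)\le1\},\qquad Y=\{y\ge0\mid Ay\in C^*,\ \phi^\circ(Ay)\ge1\}.$$

In the linear case $\phi(x)=bx$, $\psi(y)=ay$, with $a,b>0$, one finds $\phi^\circ(t)=\min_i t_i/b_i$ and $\psi^\circ(s)=\max(0,\max_j s_j/a_j)$. So even here several formulas are needed for one function. Call $f$ *piecewise radical* if there are an integer $d\ge 2$ and finitely many real forms of degree $d$ such that, at each point where $f>0$, $f^d$ equals one of them. Nothing is assumed about the regions where the different forms are used.

The dual of a piecewise radical function need not be piecewise radical. If $\phi=\min(\sqrt{x_1x_2},x_3)$ on $R^3_+$, then $\phi^\circ=2\sqrt{t_1t_2}+t_3$, no power of which is a polynomial on an open set. We therefore consider:

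**Assumption $A_2$.**

i) $\phi$ and $\phi^\circ$ are piecewise radical.

ii) $\psi$ and $\psi^\circ$ are piecewise radical.

For example, (i) holds for $\phi^2=x_1x_2+x_1x_3+x_2x_3$ on $R^3_+$. When $t_3$ is the largest coordinate of $t$, one has $(\phi^\circ)^2=4t_1t_2-\max(0,t_1+t_2-t_3)^2$.

Further examples come from Euclidean Jordan algebras, for which we refer to [8]. Let such an algebra have simple ideals $J_l$ of ranks $r_l$, and let $\Omega$ be its open symmetric cone. A *Jordan mean* is a function

$$(3)\qquad \Delta(z)=c\prod_l\det{}_l(z_l)^{\gamma_l}\quad(z\in\Omega),\qquad c>0,\quad\gamma_l>0,\quad\sum\gamma_lr_l=1.$$

For the scalar product $\sum\gamma_l\operatorname{tr}(u_l\circ v_l)$, the gradient of $\log\Delta$ is $z^{-1}$. Hence the dual function is again a Jordan mean. If the $\gamma_l$ are rational, $\Delta$ satisfies (i) on $C=\overline\Omega$.

The case of a single polynomial has been studied under the name of the multiplicative Legendre transform. Etingof, Kazhdan and Polishchuk [7, Question 1] asked whether a form whose transform is a polynomial must be a relative invariant of a prehomogeneous vector space. This is true for cubics ([7], [4]) and false for quartics [13]. The closest result to ours is that of Wei [15, Theorem 11.1]: an *irreducible, complete hyperbolic* form with polynomial transform is the determinant of a simple Euclidean Jordan algebra.

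A piece of $\phi$, however, may be reducible, and is known to be concave only on a small open set. Theorem 1 shows that this local concavity suffices, with neither irreducibility nor hyperbolicity, and even with real exponents. Theorem 2 is its convex counterpart. Theorems 3 and 4 then treat the way the pieces meet.

We begin with three lemmas. Let $p_1,\dots,p_k$ be irreducible complex forms in $N$ variables, no two proportional, with degrees $d_i$. Put

$$U=\{x\in\mathbb C^N\mid p_1(x)\cdots p_k(x)\ne0\},\qquad G_w=\sum_i w_i\frac{\nabla p_i}{p_i}\quad(w\in\mathbb C^k).$$

By Euler's relation, $xG_w(x)=\sum w_id_i$.

The first lemma says that if the primal variables can be eliminated rationally for one choice of positive weights, then the solution depends *linearly* on the weights. That birationality does not depend on the choice of positive integral weights is due to Dimca and Papadima [5]. The second half of the proof is modelled on the Horn uniformization of Kapranov [12] and Huh [11].

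**Lemma 1.** Suppose $G_\alpha$ is birational, where all $\alpha_i$ are positive real numbers. Then there are non-zero polynomials $c_i(w)$ and rational functions $r_i(t)$ such that

$$x(w,t)=\sum_i w_i\frac{\nabla r_i(t)}{r_i(t)}$$

satisfies $G_w(x(w,t))=t$ and $p_i(x(w,t))=c_i(w)/r_i(t)$. Moreover $x(\alpha,\cdot)$ is the inverse of $G_\alpha$.

**Proof.** Let $v\in\mathbb C^k$ and $t\in\mathbb C^N$ be vectors of indeterminates, and let $E$ be an algebraic closure of $\mathbb C(v,t)$. Let $\mathcal P$ be the algebraically closed field of Puiseux series in $\tau$ over $E$. Put $w=\alpha+\tau v$. The components of $w$ and $t$ are algebraically independent.

Suppose $x\in\mathcal P^N$ satisfies $P_i=p_i(x)\neq0$ for all $i$, and $G_w(x)=t$. For any derivation $\partial$ over $\mathbb C$,

$$(4)\qquad \sum_i w_i\frac{\partial P_i}{P_i}=t\,\partial x=\partial\Big(\sum_i w_id_i\Big)-x\,\partial t .$$

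First take $\partial=\partial/\partial t_j$, acting on coefficients. The right side is $-x_j$, and the left side has non-negative order in $\tau$. So $x$, and with it each $P_i$, has non-negative order. Next take $\partial=d/d\tau$. The coefficient of $\tau^{-1}$ in (4) gives $\sum\alpha_i\operatorname{ord}P_i=0$. Since the $\alpha_i$ are positive, every $P_i$ has order zero.

The constant term of $x$ is therefore a solution of $G_\alpha(x)=t$ at which no $p_i$ vanishes. As $t$ is generic, there is exactly one such solution, and the Jacobian of $G_\alpha$ is invertible there. By Hensel's lemma it is the constant term of exactly one $x$. Thus $G_w(x)=t$ has a single solution over an algebraically closed field containing $\mathbb C(w,t)$, and that solution is rational in $w,t$.

Now (4) with $\partial=\partial/\partial w_l$ reads $\sum w_i\,\partial P_i/P_i=d_l$. Let an irreducible polynomial $h(w,t)$ occur in $P_i$ with exponent $\mu_i\in\mathbb Z$, where $\mu\neq0$. Since the sum has no pole along $h=0$, the polynomial $h$ divides $(\mu w)\,\partial h/\partial w_l$ for each $l$. So either $h$ is proportional to $\mu w$, or $h$ does not involve $w$. This proves that $P_i=c_i(w)/r_i(t)$ with $c_i,r_i$ rational.

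Formula (4) with $\partial/\partial t_j$ now gives the stated expression for $x$. It is linear in $w$, so the $c_i$ are polynomials and the constant term in $\tau$ is $x(\alpha,t)$. q.e.d.

Let $q_1,\dots,q_{k'}$ be a second such family of forms, and define $U^*$ and $G^*_v$ from it in the same way.

**Lemma 2.** Suppose $G_\alpha$ and $G^*_\beta$ are mutually inverse rational maps, with all $\alpha_i,\beta_j>0$. Then:

I) $G_\alpha$ is an isomorphism of $U$ onto $U^*$, and $\prod|p_i(x)|^{\alpha_i}\prod|q_j(G_\alpha x)|^{\beta_j}$ is constant on $U$.

II) If some $w_i$ is zero, the image of $G_w$ lies in an algebraic hypersurface.

**Proof.** Write $t=G_\alpha(x)$. On the dense connected set where $x\in U$ and $t\in U^*$, the differential of $\sum\alpha_i\log p_i(x)+\sum\beta_j\log q_j(t)$ is $t\,dx+x\,dt=d(xt)=0$. So the product in (I) is a positive constant there, and by continuity on all of $U$. Hence $G_\alpha(U)\subset U^*$, and (I) follows by symmetry.

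The invertible regular functions on $U$, modulo constants, form the free abelian group on the $p_i$, and similarly for $U^*$. Thus $k'=k$, and for an invertible integer matrix $M$,

$$q_j\circ G_\alpha=\text{const}\cdot\prod_ip_i^{-M_{ji}}.$$

Apply Lemma 1 to the $q_j$ and $\beta$. Its last assertion shows that the functions $r_j$ are constant multiples of $\prod_ip_i^{M_{ji}}$. The solution it provides is therefore $G_{vM}(x)$. Hence $\alpha=\beta M$ and, with suitable polynomials $c_j$,

$$(5)\qquad q_j(G_{vM}(x))=c_j(v)\prod_ip_i(x)^{-M_{ji}}\qquad\text{for all }v\in\mathbb C^k .$$

Let $w_i=0$ and put $v=wM^{-1}$. Since $\sum_j\beta_jM_{ji}=\alpha_i>0$, some $M_{ji}$ is positive. For this $j$ the left side of (5) has no pole along $p_i=0$. So $c_j(v)=0$, that is, $q_j\circ G_w=0$. q.e.d.

The next lemma is essentially the argument of Casalis [3] on homogeneous quadratic variance functions. We give the proof because we need it locally.

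**Lemma 3.** Let $F$ be smooth near $e\in R^N$, with positive definite Hessian $H$ satisfying $H(x)x=-\nabla F(x)$. Suppose the entries of $Q=H^{-1}$ are quadratic forms. Then $R^N$ is a Euclidean Jordan algebra with unit $e$, and $F=\text{const}-\sum\gamma_l\log\det_l$ with all $\gamma_l>0$.

**Proof.** Choose coordinates with $H(e)=I$. Let $Q(x,u)$ be symmetric and bilinear, with $Q(x,x)=Q(x)$. The derivative of $Q$ in the direction $Qa$, applied to $b$, is $-Q\,D^3F[Qa,Qb,\cdot]$. Hence

$$(6)\qquad Q(x,Q(x)a)\,b=Q(x,Q(x)b)\,a .$$

Put $T_a=Q(e,a)$ and $a\circ b=T_ab$. The matrices $T_a$ are symmetric, $T_e=I$, and (6) at $x=e$ shows that the product is commutative.

Substitute $x=e+\tau u$ in (6). The coefficients of $\tau$ and $\tau^2$ show that

$$2(u\circ a)\circ b+Q(u,a)b\qquad\text{and}\qquad(Q(u)a)\circ b+2Q(u,u\circ a)b$$

are symmetric in $a,b$. With $b=e$, the first gives $Q(u,a)e=u\circ a$, and the second then gives $Q(u)=2T_u^2-T_{u^2}$. By polarization, $Q(u,v)u=u^2\circ v$. With $b=u$, the second gives

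$$T_uQ(u)+2T_{u^2}T_u=T_{Q(u)u}+2Q(u,u^2).$$

The right side is a symmetric matrix, hence so is $2T_{u^2}T_u-T_uT_{u^2}$. This means that $T_u$ and $T_{u^2}$ commute, which is the Jordan identity.

Thus the algebra is Euclidean, $Q$ is its quadratic representation, and $-\nabla F(x)=Q(x)^{-1}x=x^{-1}$. The simple ideals are orthogonal, and on each of them the scalar product is a positive multiple $\gamma_l$ of the trace form [8, III.4]. So $x^{-1}$ is the gradient of $\sum\gamma_l\log\det_l$. q.e.d.

By a *power product* near a point we mean a finite product of positive real powers of real forms which are positive at that point.

**Assumption $A_3$.** The function $f$ is a homogeneous power product near $x_0\in R^N$, and the Hessian of $\log f$ is non-singular at $x_0$. There is a power product $g$ near $\nabla\log f(x_0)$ such that $g(\nabla\log f(x))=1/f(x)$ near $x_0$.

**Theorem 1.** If $A_3$ holds and $f$ is concave near $x_0$, then near $x_0$ the function $f$ is a Jordan mean, for a Euclidean Jordan algebra structure on $R^N$ with unit $x_0$.

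**Proof.** Factor over the complex numbers, so that

$$f=c\prod|p_i|^{\alpha_i},\qquad g=c'\prod|q_j|^{\beta_j},\qquad\sum\alpha_id_i=1 .$$

We use these formulas to define $f$ and $g$ everywhere. Put $F=-\log f$, $H=-DG_\alpha$ and $H^*=-DG^*_\beta$. At real points of $U$, $H$ is the Hessian of $F$.

Differentiating the identity in $A_3$ gives $H\,G^*_\beta(G_\alpha x)=G_\alpha(x)=Hx$. So $G^*_\beta$ is inverse to $G_\alpha$, and Lemma 2 applies. In particular, throughout $U$,

$$(7)\qquad f(x)\,g(G_\alpha x)=1,\qquad H(x)^{-1}=H^*(G_\alpha x).$$

Let $K$ be the component of $U\cap R^N$ containing $x_0$. It is an open cone, and $f=0$ on its boundary. So far concavity has not been used.

*The cone $K$ is convex and contains no line.* The matrix $H$ is positive definite at $x_0$, hence by (7) on $K$. The sets $\{x\in K\mid F\le\lambda\}$ are closed in $R^N$ and locally convex, so their components are convex, by Tietze's theorem. Any two points of $K$ lie in one such component when $\lambda$ is large. Thus $K$ is convex. On a line contained in $K$, the function $F$ would be strictly convex and bounded above, which is impossible. So $K^*$ has interior points.

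*Every factor occurs in the boundary.* Call $p_i$ visible if its zeros on $\partial K$ form a set of dimension $N-1$. These real zeros are then Zariski dense in $\{p_i=0\}$, so we may take $p_i$ real and positive on $K$. Since $\partial K$ is a topological manifold of dimension $N-1$, the zeros of the other factors are nowhere dense in it. Hence the product of the visible factors vanishes on $\partial K$.

Put $w_i=1$ for the visible factors and $w_i=0$ for the rest. For every $t$ interior to $K^*$, the function $\sum w_i\log p_i(x)-tx$ attains a maximum on $K$, and there $G_w(x)=t$. By Lemma 2(II), no $w_i$ is zero.

*The matrix $H^{-1}$ has no poles.* For $t$ interior to $K^*$, the function $\log f(x)-tx$ likewise attains its maximum on $K$. At that point $G_\alpha(x)=t$ and $tx=1$. By (7),

$$(8)\qquad f(x)g(t)\le e^{tx-1}\qquad\text{for all }x\in K,\ t\in\operatorname{int}K^* .$$

Fix $i$. Take $z\in\partial K$ at which $p_i$ is the only vanishing factor and $h=\nabla p_i(z)\ne0$. Such points are Zariski dense in $\{p_i=0\}$. The vector $h$ is an inner normal of $K$, so $h\in K^*$, $hz=0$ and $hx_0>0$.

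Put $x_\epsilon=z+\epsilon x_0$ and let $\epsilon\downarrow0$. Then $f(x_\epsilon)\asymp\epsilon^{\alpha_i}$, while $(t+h/\epsilon)x_\epsilon$ stays bounded. So (8) gives $g(t+h/\epsilon)=O(\epsilon^{-\alpha_i})$. Let $\delta_j$ be the degree in $\lambda$ of the polynomial $q_j(t+\lambda h)$. Choosing $t$ generically in $K^*$, we obtain

$$(9)\qquad \sum_j\beta_j\delta_j\le\alpha_i .$$

On the other hand,

$$t_\epsilon=G_\alpha(x_\epsilon)=\frac{\alpha_i}{\epsilon\,hx_0}\,h+O(1).$$

Therefore $q_j$ and all its partial derivatives are $O(\epsilon^{-\delta_j})$ at $t_\epsilon$. By (7), $g(t_\epsilon)\asymp\epsilon^{-\alpha_i}$. Together with (9), this shows that $\prod_j(\epsilon^{\delta_j}|q_j(t_\epsilon)|)^{\beta_j}$ is bounded away from zero. Each factor is bounded above, so $|q_j(t_\epsilon)|\asymp\epsilon^{-\delta_j}$ for every $j$. Consequently

$$H(x_\epsilon)^{-1}=\sum_j\beta_j\left(\frac{\nabla q_j\nabla q_j^T}{q_j^2}-\frac{D^2q_j}{q_j}\right)(t_\epsilon)$$

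stays bounded. Since the points $z$ are Zariski dense, $H^{-1}$ has no pole along $p_i=0$.

By (7), $H^{-1}$ is also regular on $U$. Its entries are therefore polynomials, and they are homogeneous of degree two. Lemma 3 completes the proof. q.e.d.

In particular, the question of [7] has an affirmative answer, in every degree and dimension, for real forms whose logarithm has a negative definite Hessian at a single real point.

**Theorem 2.** If $A_3$ holds and $f$ is convex near $x_0$, then $f^2$ is a positive definite quadratic form.

**Proof.** We may assume $N\ge2$. Retain the notation and conclusions of the preceding proof up to the definition of $K$.

For the bilinear form $H(x)$, the vector $x$ has square $1$, and its orthogonal complement is $\nabla f(x)^\perp$. On that complement $H=-D^2f/f$. Since $H$ is never singular on $K$, it follows that $D^2f$ is positive definite on $\nabla f^\perp$ throughout $K$. As $D^2f(x)x=0$, the function $f$ is locally convex on $K$.

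Let $\hat f$ equal $f$ on $K$ and $0$ elsewhere. It is continuous, non-negative, and locally convex where it is positive. Hence it is convex, and so is its zero set $R^N\setminus K$.

Suppose $z\ne0$ lies on $\partial K$. For all $v$ in some open half-space, $z+\epsilon v\in K$ when $\epsilon>0$. Then $f(z+\epsilon v)=O(\epsilon)$, because $\hat f$ is locally Lipschitz. If $p_i$ has multiplicity $\mu_i\le d_i$ at $z$, a generic choice of $v$ gives $\sum\alpha_i\mu_i\ge1=\sum\alpha_id_i$. Thus $\mu_i=d_i$ for all $i$, so every $p_i$ is invariant under translation by $z$. This gives $Hz=0$, a contradiction. Therefore $K=R^N\setminus\{0\}$.

Let $p$ be the real irreducible form divisible by $p_1$. It has no non-trivial real zero, so we may take it positive definite. Minimizing $p$ on affine hyperplanes shows that $\nabla\log p$ takes every non-zero real value. By Lemma 2(II), every $p_i$ divides $p$.

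The real rational function $\det H$ has neither zeros nor poles on $U$. It is thus a constant times a power of $p$, and by homogeneity a constant times $f^{-2N}$. For $u=f^2/2$ we have $D^2u=f^2(2G_\alpha G_\alpha^T-H)$ and $G_\alpha H^{-1}G_\alpha=1$. So $\det D^2u$ is constant.

We finish as in Brickell's proof of Deicke's theorem [2]. Differentiating $\log\det D^2u$ twice in a direction $v$ gives

$$\operatorname{tr}\big((D^2u)^{-1}D^2u_{vv}\big)=\operatorname{tr}\big(((D^2u)^{-1}D^2u_v)^2\big)\ge0 .$$

The function $u_{vv}$ is homogeneous of degree zero, so it attains a maximum on $K$. By the strong maximum principle it is constant. q.e.d.

A piece of $\phi$ or $\psi$ may have a singular Hessian, as in the linear case. This is dealt with by the following lemma, whose proof adapts the cylinder argument of Hartman and Nirenberg [9].

**Lemma 4.** Let $p$ be a form of degree $d\ge2$, positive on a ball on which $p^{1/d}$ is concave or convex. Let $L=\{z\mid z\nabla p\equiv0\}$. Then the Hessian of $\log p$ has kernel $L$ on some smaller ball.

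**Proof.** Let $u=-\log p$ in the concave case and $u=p$ in the convex case, so that $u$ is convex. By Euler's relation, the Hessians of $p$ and $\log p$ have the same kernel $L(x)$, and $L(x)$ is orthogonal to $\nabla p(x)$. Pass to a ball on which the dimension of $L(x)$ is constant.

The fibres of $\nabla u$ are convex sets, and are manifolds tangent to $L(x)$. So they are open parts of the affine spaces $x+L(x)$. The polynomials $p$ and $\nabla p$ are constant on each fibre, hence on all of $x+L(x)$. The same is then true of $\nabla u$.

Let $z(x)\in L(x)$ be a smooth vector field with Jacobian $Z$. Differentiating $\nabla u(x+\lambda z(x))=\nabla u(x)$ gives

$$H_\lambda(I+\lambda Z)=H_0\quad\text{for all real }\lambda,\qquad H_\lambda=D^2u(x+\lambda z(x)).$$

Multiplying on the left by $(I+\lambda Z)^T$ shows that $H_0Z$ is symmetric. Thus $Z$ induces an operator on $R^N/L(x)$ which is self-adjoint for the positive definite form $H_0$.

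Suppose $v\notin L(x)$ represents an eigenvector with eigenvalue $\mu\ne0$, and take $\lambda=-1/\mu$. Then $(I+\lambda Z)v\in L(x)\subset\ker H_\lambda$, whence $H_0v=0$, a contradiction. So $Z$ takes its values in $L(x)$. As this holds for every such field, $L(x)$ is constant, and therefore equals $L$. q.e.d.

We return to the programs (1), and assume $A_1$ from now on. By the *cells* of finitely many hyperplanes through the origin we mean the open convex cones into which they cut the interior of the domain considered.

**Theorem 3.** If $A_2$(i) holds, there are finitely many hyperplanes such that, on each of their cells in $C$,

$$\phi(x)=\Delta(Bx).$$

Here $B$ is a linear map onto a Euclidean Jordan algebra which carries the cell into the symmetric cone, and $\Delta$ is a Jordan mean with rational exponents. Both depend on the cell. The same is true of $\phi^\circ$ on $C^*$.

**Theorem 4.** $A_2$(ii) holds if and only if there are finitely many hyperplanes such that $\psi^2$ is a quadratic form on each of their cells in $R^n_+$.

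**Proof of Theorems 3 and 4:** We argue for $\phi$. The same argument applies to $\phi^\circ$, and to $\psi$ with inequalities reversed, apart from one step noted below.

If $t$ is a supergradient of $\phi$ at an interior point $x$, then $tx'\ge\phi(x')$ on $C$, with equality at $x$. Hence $\phi^\circ(t)=1$. A supergradient of $\phi^\circ$ at an interior point of $C^*$ attains the infimum defining $\phi^\circ$, so it is a point of $C$ where $\phi=1$. The same relations hold between $\psi$, on the open orthant, and $\psi^\circ$, on the set where it is positive. Each of the four functions is, at a boundary point of its domain, the limit of its values along a segment from the interior. We may use one integer $d$ for a function and its dual.

*The pieces.* Let $\omega$ be the square-free part of the product of the non-zero differences of the forms listed for $\phi$. Where $\omega\ne0$, the form equal to $\phi^d$ is locally constant. Take a ball on which $\phi^d=p$, and shrink it as in Lemma 4.

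On this ball $\phi^\circ(\nabla\log\phi)=1/\phi$. So at each point one of the forms $q$ listed for $\phi^\circ$ satisfies $q(\nabla\log\phi)=1/p$. These are finitely many rational equations, so one of them holds identically. The gradients lie in $L^\perp$, the dual space of $R^m/L$. Thus $A_3$ holds on $R^m/L$, with $g$ the restriction of $q^{1/d}$ to $L^\perp$.

By Theorem 1, $p^{1/d}=\Delta\circ B$ with $\ker B=L$. Each $d\gamma_lr_l$ is an integer, as one sees by scaling the component in $J_l$. We call $\Delta\circ B$, on the domain $B^{-1}\Omega$, a *branch* of $\phi$. Its domain is a component of $\{p\ne0\}$, so there are finitely many branches.

The branches of $\phi^\circ$ are obtained in the same way. For $\psi$ and $\psi^\circ$, Theorem 2 gives branches which are square roots of positive semidefinite quadratic forms with kernel $L$. In all cases a branch $f$, with its subspace $L_f$, has the following property:

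$$(10)\qquad \nabla f\in L_f^\perp,\ \text{ and } f \text{ is constant on a segment only if the segment is parallel to } L_f .$$

*Reduction to a single wall.* Near an interior point where $\omega=0$ and $\nabla\omega\ne0$, the zeros of $\omega$ form an analytic hypersurface $\Sigma$. On its two sides $\phi$ agrees with branches $f_1$ and $f_2$, both defined near the point. We claim that if $f_1\ne f_2$, then $\Sigma$ contains an open part of a hyperplane. The irreducible factor of $\omega$ defining $\Sigma$ is then linear.

Granting this, take the hyperplanes given by the real linear factors of $\omega$. The set $\{\omega=0,\ \nabla\omega=0\}$ has codimension at least two, so it does not disconnect a cell. Off this set, the branch equal to $\phi$ is locally constant in the cell. Hence one branch serves for the whole cell. It remains to prove the claim, and in doing so we may shrink $\Sigma$ freely.

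*First case: $\nabla f_1\ne\nabla f_2$ on $\Sigma$.* Take $x\in\Sigma$, and rescale so that $\phi(x)=1$. Both vectors $t_i=\nabla f_i(x)$ are supergradients at $x$. For $t$ strictly between them, the closed convex set

$$E=\{x'\in C\mid\phi(x')\ge1,\ tx'=1\}$$

does not depend on $t$, since on it $t_1x'=t_2x'=\phi(x')=1$. Points of $E$ near $x$ have two distinct supergradients. They therefore lie on $\Sigma$, and $f_1=f_2=1$ there. By (10) and convexity, $E\subset x+(L_{f_1}\cap L_{f_2})$.

Each such $t$ is a limit of interior points at which $\phi^\circ$ agrees locally with a fixed branch $g$, and along which $\phi^\circ$ tends to $\phi^\circ(t)=1$. Then $t$ lies in the domain of $g$, $g(t)=1$, and $\nabla g(t)\in E$. One branch $g$ serves for infinitely many $t$. Since $g^d$ is a polynomial, $g$ is then constant on a segment parallel to $t_1-t_2$. By (10), $t_1-t_2\in L_g$ and

$$x\in L_g^\perp+(L_{f_1}\cap L_{f_2}).$$

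This subspace is proper, because it is orthogonal to $t_1-t_2\neq0$. So $\Sigma$ is covered by finitely many proper subspaces, and the claim follows.

*Second case: $\nabla f_1=\nabla f_2$ on $\Sigma$.* For $\psi$, the gradient of the non-zero quadratic form $f_1^2-f_2^2$ vanishes on $\Sigma$, and the claim is immediate.

For $\phi$ we use a fourth-order identity of Jordan algebras (compare [10]). Let $F=-\log(\Delta\circ B)$, $H=D^2F$ and $\Gamma_{ab}=D^3F[a,b,\cdot]$. Then

$$(11)\qquad D^4F[v,v,v,v]=\tfrac32\max_u\{2\Gamma_{vv}(u)-H[u,u]\}.$$

To check this, we may take $B=I$. We may also work at the unit $e$, since the quadratic representation carries $e$ to any point of $\Omega$ and changes $F$ by a constant. For the scalar product following (3),

$$F(e+v)=F(e)+\sum_{j\ge1}(-1)^j\langle e,v^j\rangle/j .$$

So $H[u,u]=\langle u,u\rangle$ and $\Gamma_{vv}(u)=-2\langle v^2,u\rangle$, and both sides of (11) equal $6\langle v^2,v^2\rangle$.

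Put $F_i=-\log f_i$, and let $\rho=0$ be a local equation of $\Sigma$ with $\nu=\nabla\rho\ne0$. After shrinking $\Sigma$,

$$F_2-F_1=\kappa\,\rho^k/k!,\qquad k\ge2,\quad\kappa\text{ analytic and nowhere zero}.$$

At a point of $\Sigma$ take a tangent vector $v$, and put $\sigma=D^2\rho[v,v]$. It suffices to show that $\sigma$ is always zero.

Suppose $k=2$. Interchanging $f_1$ and $f_2$ if necessary, let $\kappa>0$. In passing from $F_1$ to $F_2$, the quantities $H[u,u]$, $\Gamma_{vv}(u)$ and $D^4F[v,v,v,v]$ increase by

$$\kappa(\nu u)^2,\qquad\kappa\sigma\,(\nu u),\qquad3\kappa\sigma^2,$$

respectively. The expression maximized in (11) therefore increases by $\kappa(2\sigma(\nu u)-(\nu u)^2)\le\kappa\sigma^2$. Hence $3\kappa\sigma^2\le\frac32\kappa\sigma^2$, and $\sigma=0$.

Suppose $k\ge3$, and that $\Sigma$ contains no open part of a hyperplane. The Hessians agree on $\Sigma$, so $L_{f_1}=L_{f_2}$. This subspace leaves invariant the zero set $\Sigma$ of $F_2-F_1$, and we pass to the quotient by it. The inverse Hessians $Q_1,Q_2$ now have quadratic forms as entries, and

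$$(12)\qquad Q_2-Q_1=-\frac{\kappa\rho^{k-2}}{(k-2)!}\,(Q_1\nu)(Q_1\nu)^T+O(\rho^{k-1}).$$

A non-zero quadratic form vanishing on $\Sigma$ must be irreducible, and any two such forms are proportional. So $Q_2-Q_1$ is an irreducible quadratic form times a constant matrix. Comparing with (12), we see that $k=3$ and that $Q_1\nu$ has a constant direction $u$ along $\Sigma$.

The function $u\nabla F_1$ has gradient $H_1u$, which is normal to $\Sigma$. It is therefore constant on $\Sigma$, and by homogeneity the constant is zero. We may thus take $\rho=u\nabla F_1$. Then $\nu=H_1u$ and $\sigma=\Gamma_{vv}(u)$.

For invertible $H$, the polarized form of (11) gives

$$D^4F[v,v,u,u]=\tfrac12\,\Gamma_{vv}H^{-1}\Gamma_{uu}+\Gamma_{uv}H^{-1}\Gamma_{uv}.$$

In passing from $F_1$ to $F_2$, the left side increases by $\kappa(\nu u)^2\sigma$. On the right, only $\Gamma_{uu}$ changes, and it increases by $\kappa(\nu u)^2\nu$. Since $\nu u=H_1[u,u]>0$, we obtain $\sigma=\frac12\Gamma_{vv}(u)=\frac12\sigma$. So $\sigma=0$ and $\Sigma$ is flat, a contradiction.

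This proves Theorem 3 and the necessity in Theorem 4. For the sufficiency, extend $\frac12\psi^2$ by $+\infty$ outside the orthant. It is a convex function which is quadratic on each of finitely many polyhedra covering its domain. The conjugate of such a function is of the same kind [14, Theorem 11.14]. Here the conjugate is $\frac12(\psi^\circ)^2$, and by homogeneity its pieces may be taken to be quadratic forms on polyhedral cones. q.e.d.

The conclusion of Theorem 3, for $\phi$ and $\phi^\circ$ together, evidently implies $A_2$(i) in turn. We do not assert that the conclusion for $\phi$ alone does so.

We close with the consequence for the programs themselves. Call a cone *representable* if it is a linear image of the intersection of a subspace with a closed symmetric cone. This class is closed under sums, intersections, and linear images and preimages.

**Theorem 5.** Suppose $A_1$ and $A_2$ hold, and $C$ is $R^m_+$ or any other closed symmetric cone. Then the hypographs of $\phi,\phi^\circ$ and the epigraphs of $\psi,\psi^\circ$ are representable. Hence, by (2), both programs are linear programs over symmetric cones, and these cones do not depend on $A$.

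**Proof.** By Theorem 3, the hypograph of $\phi$ is the union of finitely many cones

$$\{(x,\lambda)\mid x\in C\cap P,\ Bx\in\overline\Omega,\ \lambda\le\Delta(Bx)\},$$

with $P$ polyhedral. Being a convex cone, it is also their sum. So it suffices to represent $\lambda\le\Delta(z)$, which is done as for matrices in [1].

The product of non-negative numbers is Schur-concave. The inequality therefore holds exactly when there are vectors $\mu_l\ge0$, with decreasing entries, such that $\mu_l$ majorizes the eigenvalues of $z_l$ and $\lambda\le c\prod_{l,j}\mu_{lj}^{\gamma_l}$. The last condition is representable by second-order cones, since the exponents are rational [1].

Majorization consists of one linear equation and bounds on the sums of the $j$ largest eigenvalues. Such a sum is at most $\zeta$ exactly when, for some real $\theta$ and some $u$,

$$u\in\overline\Omega_l,\qquad u+\theta e_l-z_l\in\overline\Omega_l,\qquad j\theta+\operatorname{tr}u\le\zeta .$$

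For necessity, take $\theta$ to be the $j$-th eigenvalue and $u$ the positive part of $z_l-\theta e_l$. For sufficiency, pair the second condition with the sum of the first $j$ spectral idempotents of $z_l$.

The same argument applies to $\phi^\circ$, since $C^*$ is linearly isomorphic to $C$. By Theorem 4 and its proof, the epigraphs of $\psi$ and $\psi^\circ$ are sums of finitely many cones, each defined by linear inequalities and one second-order cone constraint. q.e.d.

## REFERENCES

1. Ben-Tal, A., and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, 2001.

2. Brickell, F., "A New Proof of Deicke's Theorem on Homogeneous Functions," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

3. Casalis, M., "Les familles exponentielles à variance quadratique homogène sont des lois de Wishart sur un cône symétrique," *C. R. Acad. Sci. Paris, Sér. I*, vol. 312, 1991.

4. Chaput, P.-E., and P. Sabatino, "On Homaloidal Polynomial Functions of Degree 3 and Prehomogeneous Vector Spaces," *Collect. Math.*, vol. 64, 2013.

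5. Dimca, A., and S. Papadima, "Hypersurface Complements, Milnor Fibers and Higher Homotopy Groups of Arrangements," *Ann. of Math.*, vol. 158, 2003.

6. Eisenberg, E., "Duality in Homogeneous Programming," Operations Research Center, University of California, Berkeley, Research Report 8, 1961.

7. Etingof, P., D. Kazhdan, and A. Polishchuk, "When is the Fourier Transform of an Elementary Function Elementary?," *Selecta Math.*, vol. 8, 2002.

8. Faraut, J., and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

9. Hartman, P., and L. Nirenberg, "On Spherical Image Maps Whose Jacobians Do Not Change Sign," *Amer. J. Math.*, vol. 81, 1959.

10. Hildebrand, R., "Hessian Potentials with Parallel Derivatives," arXiv:1303.7366, 2013.

11. Huh, J., "Varieties with Maximum Likelihood Degree One," *J. Algebraic Statistics*, vol. 5, 2014.

12. Kapranov, M. M., "A Characterization of A-Discriminantal Hypersurfaces in Terms of the Logarithmic Gauss Map," *Math. Ann.*, vol. 290, 1991.

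13. Kogiso, T., and F. Sato, "Clifford Quartic Forms and Local Functional Equations of Non-Prehomogeneous Type," *J. Math. Sci. Univ. Tokyo*, vol. 23, 2016.

14. Rockafellar, R. T., and R. J-B. Wets, *Variational Analysis*, Springer, 1998.

15. Wei, D., "Riesz Kernels of Hyperbolic Polynomials: Positivity, Admissible Exponents and Jordan Rigidity," arXiv:2609.31592, 2026.
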